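# The Limits of Identity Bridge: A Cube-Root Law for Emb–MLP on Random Two-Hop Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

The identity bridge of Lin, Chen and Xu lets a linear one-layer transformer with uniform attention (Emb–MLP) compose two facts that it has only seen separately. Their proof covers one first-hop relation, and their experiments show accuracy falling as the number $C$ of such relations grows. We determine, up to constant factors, how much accuracy any method can recover in this model on random facts. Consider $N$ subjects, $N$ answers and $C\le N$ relations, each of which composes to a permutation. Every such instance admits weights that fit the training data and have two-hop accuracy at least $\frac13C^{-1/3}$. If the permutations are independent and uniform, then with high probability no weights reach $4C^{-1/3}$. This ceiling holds at every width and precision, and also for a one-layer attention-only transformer with one learned head. Reaching it requires the relation tokens to store facts: if their logits are fixed before the facts are drawn, the optimal expected accuracy is $\Theta(C^{-1/2})$. On the cyclic dataset of Lin et al., accuracy $1-(C-1)/(2N)$ is representable, yet every global minimizer of cross-entropy with weight decay, at full width, has accuracy at most $1/C$. We also give matching bounds for any fixed number of hops with distinct bridge entities and independent uniform answers.

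## 1 Introduction

A language model can know that $a$ is related to $b$, and that $b$ is related to $c$, and still fail to go from $a$ to $c$ in one forward pass. Lin et al. (2025) proposed a small remedy, the identity bridge, which adds the examples $b\to b$ to the training set. They analyzed it in the Emb–MLP model. Under a regularity assumption and for large vocabularies, they proved that the minimum-nuclear-norm solution answers every out-of-distribution (OOD) two-hop query.

That theorem concerns complexity $C=1$, where each subject has one first-hop relation. For $C$ up to 9, Lin et al. observe that Emb–MLP and GPT-2 lose accuracy together. They attribute the loss to insufficient implicit regularization, and they improve GPT-2 by small initialization and weight decay. This leaves two questions about the model in which their theory is set.

1. What is the best two-hop accuracy of Emb–MLP at complexity $C$, over all auxiliary data, regularizers and optimizers?
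2. Can it be reached by the mechanism of Lin et al., in which entity tokens hold the facts and relation tokens select an output set?

In this work we show that, on random facts, the answer to the first question is $\Theta(C^{-1/3})$ and the answer to the second is no. The model has more free logits than there are two-hop queries, so the ceiling does not come from a shortage of parameters. It comes from the fact that a set of correctly answered queries is determined by three pairwise marginals. A hashing construction shows that the resulting bound is tight. Its accuracy is far above the $1/C$ obtained by guessing among the answers linked to a subject.

Our contributions are as follows. Items 1 and 2 assume $C\le N$.

1. We prove the cube-root law for random permutations, with explicit constants (Theorem 1). We also locate the threshold for near-perfect composition. As $N\to\infty$ on random facts, it is possible at $C=2$ and impossible at every fixed $C\ge3$ (Theorem 2).
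2. On random facts, relation logits chosen independently of the facts give an optimal expected accuracy of $\Theta(C^{-1/2})$ (Theorem 3). On the cyclic dataset, full-width global minimizers with weight decay give at most $1/C$, whatever shift-invariant data are added (Theorem 4).
3. For independent uniform answers and distinct bridges, we find the optimal expected accuracy, up to constants, for any fixed number of hops (Theorem 5). We also show that a second attention head removes the two-hop ceiling (Proposition 2).

## 2 Related Work

**Identity bridge and implicit bias.** Huang et al. (2025) connected factorized one-layer transformers to nuclear-norm minimization, and Lin et al. (2025) used this connection at complexity one. Xu et al. (2026) prove that identity examples enable two-hop reasoning in another stylized transformer. Ma et al. (2026) apply them to the reversal curse. Venuto and Venuto (2026) report that they give no compositional accuracy in an experiment with 20 relations at both hops. To our knowledge, the optimal accuracy as a function of $C$ has not been determined before.

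**Capacity for factual recall.** Chughtai et al. (2024) observe that language models recall facts by adding subject and relation contributions to the logits. Nichani et al. (2024) construct one-layer transformers with perfect recall when relations have disjoint answer sets. Ravfogel et al. (2026) study random bijections into a shared answer set. They obtain perfect one-hop recall with a nonlinear MLP or with one head per relation, and they bound the number of parameter bits needed for error-free multi-hop recall. Our bounds concern the fraction of correct answers and do not restrict the number of bits. The observation that one softmax head becomes linear after clearing its denominator is known for Boolean inputs (Viswanathan et al., 2026). Hsu and Xu (2026) and Rajaraman et al. (2026) prove related lower bounds on the number of heads.

**Combinatorial tools.** Uniqueness from marginals is the idea behind Chow's theorem on threshold functions (Chow, 1961) and behind additive sets in discrete tomography (Fishburn et al., 1991). Lemma 2 is a multiclass form of it. The closest mathematical precedent for our exponent is Nie et al. (2020). They find a cube-root law, up to subpolynomial factors, for subgraphs without loose triangles in random triple systems, by hashing into the construction of Ruzsa and Szemerédi (1978). We borrow their hashing step. In place of progression-free sets we split the square $(x+y-z)^2$ into pairwise terms, as in Strassen (1987), and so lose only a constant factor. The upper bound in Theorem 3 extends the first-moment bound for longest increasing subsequences (Hammersley, 1972).

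## 3 Preliminaries

### 3.1 Two-Hop Reasoning Task Setup

Write $[n]=\{0,\dots,n-1\}$. There are $N$ subjects and $N$ answers. These are disjoint sets of tokens, and we label each set by $[N]$. There are also $NC$ bridge tokens $b_{a,j}$, first-hop relations $r_{1,j}$ for $j\in[C]$, and one second-hop relation $r_2$.

An *instance* is a tuple $\pi=(\pi_j)_{j\in[C]}$ of permutations of $[N]$. Its training set $\mathcal D_\pi$ contains, for every $a$ and $j$, the examples
$$(a,r_{1,j})\mapsto b_{a,j},\qquad (b_{a,j},r_2)\mapsto \pi_j(a),\qquad (b_{a,j})\mapsto b_{a,j}.$$
The last of these is the identity bridge. The OOD queries are $(a,r_{1,j},r_2)\mapsto\pi_j(a)$.

**Data complexity.** As in Lin et al. (2025), the complexity is $C$. We assume $1\le C\le N$ for all permutation instances. The *cyclic instance* is $\pi_j(a)=a+j \bmod N$. It is the dataset specified in their Appendix A.2, with answer indices read modulo $N$. In the *random instance*, the $\pi_j$ are independent uniform permutations.

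### 3.2 Model Architecture

The input vocabulary $\mathcal V_{\rm in}$ consists of subjects, bridges and relations. The output vocabulary $\mathcal V_{\rm out}$ consists of bridges and answers.

**Definition 1 (Emb–MLP).** The parameters are $\theta=(E,W_{\rm proj})$, with $E\in\mathbb R^{|\mathcal V_{\rm in}|\times d_m}$ and $W_{\rm proj}\in\mathbb R^{d_m\times|\mathcal V_{\rm out}|}$. With $W=EW_{\rm proj}$, the logits on $X=(x_1,\dots,x_n)$ are
$$f_W(X)=\sum_{i=1}^n W[x_i,\cdot].$$
The model has *full width* if $d_m\ge\min(|\mathcal V_{\rm in}|,|\mathcal V_{\rm out}|)$.

The *margin* of an example is its target logit minus the largest other logit. A model *answers* a query if the margin is positive. It *fits* a training set if every margin is at least 1. Its *accuracy* is the fraction of OOD queries that it answers. We write $\mathrm{acc}^*(\pi)$ for the largest accuracy of an Emb–MLP of any width.

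**Learned attention.** An *$H$-head model* has token and position embeddings, one layer of $H$ softmax heads, a residual connection and a linear readout. It has no feed-forward block. Every two-hop query ends in $r_2$, so the logits at the last position have the form
$$o_0+\sum_{h=1}^H\frac{\alpha_h(a)u_h(a)+\beta_h(j)v_h(j)+\gamma_ho_h}{\alpha_h(a)+\beta_h(j)+\gamma_h}. \tag{1}$$
Here $\alpha_h,\beta_h,\gamma_h>0$ are exponentiated attention scores, and $u_h(a),v_h(j),o_h\in\mathbb R^{\mathcal V_{\rm out}}$. With one-hot embeddings and separate output coordinates, every such expression is realizable.

## 4 Main Results

We first describe the obstruction created by a shared answer set. We then determine the optimal accuracy, and finally ask what the relation tokens must store to reach it.

### 4.1 Motivation: the cost of a shared answer set

On the query $(a,r_{1,j},r_2)$, the logit of answer $c$ is
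$$U[a,c]+V[j,c],\qquad U[a,c]=W[a,c]+W[r_2,c],\quad V[j,c]=W[r_{1,j},c]. \tag{2}$$
The first hop is easy for such a sum because each relation has its own slice of bridges. After composition, all relations point into the same set. For the cyclic instance with $N=C=2$, the composed table is XOR. The four gaps between the correct and the incorrect answer then sum to zero, so some query fails.

A similar cancellation holds at every complexity.

**Proposition 1.** *If each subject has $C$ distinct answers, then every Emb–MLP has mean cross-entropy at least $\ln C$ on the two-hop queries.*

In log-loss, therefore, no weights beat a uniform guess among the subject's $C$ answers. One might expect accuracy to be limited to $1/C$ as well. The next theorem shows that it is not.

### 4.2 Theory: the optimal accuracy at complexity $C$

**Theorem 1 (Cube-root law).** *Let $1\le C\le N$.*

*(i) For every instance $\pi$, some Emb–MLP fits $\mathcal D_\pi$ and has accuracy at least $\frac13C^{-1/3}$.*

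*(ii) For the random instance, with probability at least $1-\exp(-NC^{2/3})$, every Emb–MLP and every one-head model has accuracy less than $4C^{-1/3}$.*

Part (ii) holds for all weights at once. It covers any replacement for the identity bridge, including direct training on the test queries.

**Proof sketch.** View $M$ correctly answered queries as triples $(a,j,c)$. Their total logit depends only on the counts of pairs $(a,c)$ and $(j,c)$. Each answer is a strict maximizer, so these counts and the set of pairs $(a,j)$ determine the triples. Counting marginals bounds the expected number of such sets by $(2e^3N^3C^2/M^3)^M$, which gives (ii).

For (i), hash subjects, relations and answers to integers $x,y,z$ in ranges of size $\Theta(t)$. Keep the triples with $x+y=z$, which form a $\Theta(1/t)$ fraction. The penalty $-(z-x-y)^2$ has the form (2), up to a term that does not depend on the answer. We also penalize the pairs $(a,c)$ and $(j,c)$ that occur in no kept triple. Another answer of the same subject survives only through three hash collisions, so $t\approx C^{1/3}$ suffices. Appendix B.2 gives the full proof.

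The upper bound does not depend on how the bridges are arranged. Suppose instead that queries compose two or more of $C\le N$ random permutations of one entity set, as in Ravfogel et al. (2026). Fixing all relations after the first only relabels the answers, so the same upper bound holds.

The constant in (ii) is too large to be informative at small $C$. The next result covers that range.

**Theorem 2 (Threshold for near-perfect composition).**

*(i) We have $\mathrm{acc}^*(\pi)=1$ if and only if all the $\pi_j$ are equal.*

*(ii) If $C=2$, then $\mathrm{acc}^*(\pi)=1-\nu/(2N)$, where $\nu$ is the number of cycles of $\pi_1\circ\pi_0^{-1}$ of length at least two. For the random instance, $\mathbb E\,\mathrm{acc}^*(\pi)\ge1-\ln N/(2N)$.*

*(iii) For each fixed $C\ge3$, the random instance satisfies $\mathrm{acc}^*(\pi)\le0.99$ with probability tending to one as $N\to\infty$.*

Thus the conclusion of Lin et al., a positive margin on every query, fails as soon as two relations compose to different permutations.

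**Proof sketch.** For two relations, each nontrivial cycle forces one error, and cutting the cycle removes the obstruction. For three relations, the bipartite graphs with the required degrees are too few to account for the random permutations. See Appendix B.3.

### 4.3 Mechanism: what the relation tokens must store

In the solution described by Lin et al., a relation token raises the logits of an entire entity set. If it treats all answers equally, every relation produces the same ranking of answers. The accuracy is then at most $1/C$ when each subject has $C$ distinct answers.

We now allow the relation tokens any logits that do not depend on the facts. For $V\in\mathbb R^{C\times N}$, let $\mathrm{acc}_V(\pi)$ be the largest accuracy of an Emb–MLP with $W[r_{1,j},c]=V[j,c]$ for all $j$ and all answers $c$. The remaining entries of $W$ may depend on $\pi$.

**Theorem 3 (Square-root law for fact-independent relation logits).** *For the random instance with $1\le C\le N$,*
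$$\frac1{2\sqrt C}\;\le\;\sup_V\,\mathbb E_\pi\,\mathrm{acc}_V(\pi)\;\le\;\frac7{\sqrt C}.$$

**Proof sketch.** Once $V$ is fixed, there is at most one realizable way to assign a given multiset of answers to a given set of relations. A union bound then leaves $O(\sqrt C)$ correct queries per subject. The construction is that of Theorem 1, without the subject hash and the penalty on pairs $(j,c)$. See Appendix B.4.

The cyclic instance has more structure than a random one. There the limitation comes from the training objective. Let $\tau$ be the shift that sends $a\mapsto a+1$, $b_{a,j}\mapsto b_{a+1,j}$ and $c\mapsto c+1$ modulo $N$, and that fixes the relation tokens.

**Theorem 4 (Training misses the good solution on cyclic data).** *Let $\pi$ be the cyclic instance with $1\le C\le N$.*

*(i) Some Emb–MLP fits $\mathcal D_\pi$ and has accuracy at least $1-\frac{C-1}{2N}$.*

*(ii) Let $\mathcal D\supseteq\mathcal D_\pi$ be any finite $\tau$-invariant multiset of examples, and let $\lambda>0$. At full width, every global minimizer of*
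$$\sum_{(X,y)\in\mathcal D}-\ln\operatorname{softmax}(f_W(X))_y+\frac\lambda2\|\theta\|_2^2$$
*has accuracy at most $1/C$.*

*(iii) The program of Lin et al., which minimizes $\|W\|_*$ subject to fitting $\mathcal D_\pi$, has an optimal solution with accuracy at most $1/C$.*

**Proof sketch.** Quadratic logits compute $a+j$ whenever the sum does not wrap around. For (ii), convexity makes the training logits unique up to additive constants. They therefore inherit the shift symmetry, which forces all first-hop relations to rank the answers in the same way. See Appendix B.5.

## 5 Another direction: more hops and more heads

The same two arguments apply when several hops branch. Take $n_0$ subjects and $k\ge1$ branching hops, where hop $i$ has $n_i$ relations. Different paths lead to different bridges. A final hop, with one relation, sends each of the $P=n_0n_1\cdots n_k$ paths to one of $L$ answers. A query lists the subject and the $k+1$ relations. The training set contains all one-hop facts and the identity on every bridge.

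**Theorem 5 (General accuracy law).** *Let $1\le L\le P$, and let the $P$ answers be independent and uniform. Put $\eta_i=n_iL/P$ and*
$$\rho=\max_{S\subseteq\{0,\dots,k\}}\Big(\frac1L\prod_{i\in S}\eta_i\Big)^{1/(|S|+1)}.$$
*The expected optimal accuracy of Emb–MLP is $\Theta_k(\rho)$, with constants depending only on $k$. The lower bound is attained by weights that also fit the training set.*

**Proof sketch.** We count marginals and hash as before. The maximizing set $S$ lists the query positions whose tokens record which answers they occur with. See Appendix B.6.

For two hops with $n_0=N$ and $n_1=C$, the formula reads
$$\rho=\max\Big\{\frac1L,\ \frac1{\sqrt C},\ \frac1{\sqrt N},\ \Big(\frac{L}{NC}\Big)^{1/3}\Big\}.$$
For $k\ge2$ branching hops with $C$ relations each, $n_0=L=N$ and $C^k\le N^2$, it gives $\rho=C^{-k/2}$. So the number $D\le N$ of compositions per subject does not by itself determine the difficulty. The optimal accuracy has order $D^{-1/3}$ when one hop does all the branching, and order $D^{-1/2}$ when several hops share it equally.

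Theorem 1(ii) does not extend to two heads.

**Proposition 2.** *For every instance, some two-head model answers each query $(a,r_{1,j},r_2)$ with $\pi_j(a)\notin\{\pi_i(a):i<j\}$. On the random instance its expected accuracy is at least $1-\frac{C-1}{2N}$.*

## 6 Discussion

**Conclusion.** On random permutation facts with $C\le N$, the optimal two-hop accuracy of Emb–MLP is $\Theta(C^{-1/3})$. No auxiliary supervision or regularizer can improve this order, and attaining it requires relation tokens that store facts. On the cyclic dataset with $C\ll N$, accurate weights exist, but the global minimizers with weight decay stay at or below $1/C$. Declining accuracy can therefore have two different causes in this model.

**Limitations.** The constants in Theorem 1 differ by a factor of 12, and its upper bound is informative only from $C=64$ onward. The experiments of Lin et al. use $C\le9$, where Theorems 2 and 4 are the relevant results. Our constructions show that suitable weights exist. We do not show that gradient descent finds them. Theorem 4(iii) does not describe all nuclear-norm minimizers when the minimizer is not unique. Finally, our upper bounds do not cover nonlinear feed-forward blocks or multiple layers, so they do not explain the decline observed for GPT-2.

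## References

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

B. Chughtai, A. Cooney, and N. Nanda. Summing up the facts: Additive mechanisms behind factual recall in LLMs. arXiv:2402.07321, 2024.

P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp. Sets uniquely determined by projections on axes II: Discrete case. *Discrete Mathematics*, 91, 1991.

J. M. Hammersley. A few seedlings of research. *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

Y. Huang, H. Zhu, T. Guo, J. Jiao, S. Sojoudi, M. I. Jordan, S. Russell, and S. Mei. Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887, 2025.

P. Lin, Z.-A. Chen, and Z.-Q. J. Xu. Unveiling the mechanisms of multi-hop reasoning in transformers via identity bridge. arXiv:2509.24653, 2025.

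X. Ma, Y. Huang, H. Zhu, and S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.

E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538, 2024.

J. Nie, S. Spiro, and J. Verstraëte. Triangle-free subgraphs of hypergraphs. arXiv:2004.10992, 2020.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

S. Ravfogel, G. Yehudai, J. Bruna, and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.

B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3), 2010.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, 1978.

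V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

D. Venuto and L. Venuto. Implicit reasoning in transformers: Bridging the compositionality gap in GPT-2-like models. arXiv:2610.39016, 2026.

K. Viswanathan, P. Dimitrov, S. Rocca, and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

R. Xu, W. Yan, and Y.-J. A. Zhang. Feature resemblance: Towards a theoretical understanding of analogical reasoning in transformers. arXiv:2603.05143, 2026.

## A Notations and Definitions

We use one notation for the tasks of Sections 3 and 5. A *cell* is a tuple $q\in Q=[n_0]\times\dots\times[n_k]$. A *table* is a map $T:Q\to[L]$. The two-hop task has $k=1$, $n_0=L=N$, $n_1=C$ and $T(a,j)=\pi_j(a)$.

The entities of level $i$ are the tuples $(q_0,\dots,q_i)$. Level 0 contains the subjects, and levels $1,\dots,k$ contain the bridges. The relation $r_{i,j}$ appends $j$ to an entity of level $i-1$. The final relation $r_{k+1}$ sends $q$ to $T(q)$. The query of cell $q$ is $(q_0,r_{1,q_1},\dots,r_{k,q_k},r_{k+1})$.

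An *additive score* is a function
$$\Phi(q,c)=\sum_{i=0}^kU_i[q_i,c],\qquad U_i\in\mathbb R^{n_i\times L}.$$
It *solves* $q$ if $T(q)$ is the unique maximizer of $\Phi(q,\cdot)$.

A *partial table* is a map $F:\Omega\to[L]$ with $\Omega\subseteq Q$. It is *realizable* if a single additive score has $F(q)$ as its unique maximizer for every $q\in\Omega$. Its $i$-th *marginal* is the multiset of pairs $(q_i,F(q))$, $q\in\Omega$.

We write $(N)_m=N!/(N-m)!$. We use the bound $\binom nm\le(en/m)^m$. It implies that an $n$-element set has at most $(e(1+n/m))^m$ multisets of size $m$.

## B Theoretical Details

### B.1 Auxiliary Results

**Lemma 1 (Reduction to additive scores).**

*(i) For every Emb–MLP, some additive score solves all cells whose queries the model answers. In the two-hop task, the same holds for every one-head model.*

*(ii) For every table and every additive score $\Phi$, some Emb–MLP fits the training set and answers exactly the queries solved by $\Phi$. It can be chosen with $W[r_{i,j},c]=U_i[j,c]$ for $1\le i\le k$.*

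*Proof.* (i) For Emb–MLP, restrict the logits to the answers and absorb the row of $r_{k+1}$ into $U_0$. For one head, multiply (1) by its positive denominator. This preserves the ranking and gives
$$\alpha_1(a)\big(u_1(a)+o_0\big)+\beta_1(j)\big(v_1(j)+o_0\big)+\gamma_1(o_1+o_0),$$
which is additive.

(ii) Choose $K\ge1$ with $\sum_i\max|U_i|\le K$. Define $W$ by the following rows, with all other entries zero.

- A subject $a$ has $K$ on each of its one-hop successors, and $U_0[a,\cdot]$ on the answers.
- A bridge has $2K$ on itself, and $K$ on each of its one-hop successors.
- The relation $r_{i,j}$ has $2K$ on each level-$i$ entity ending in $j$, and $U_i[j,\cdot]$ on the answers.
- The relation $r_{k+1}$ has $5K$ on every answer.

On a fact with relation $r_{i,j}$, the target has logit $3K$ and all other logits are at most $2K$. On an identity example these values are $2K$ and $K$. On a final-hop fact they are $6K$ and $5K$. So the model fits the training set.

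On the query of $q$, every bridge has logit at most $3K$, while answer $c$ has logit $5K+\Phi(q,c)\ge4K$. The query is therefore answered exactly when $\Phi$ solves $q$. A full-width model realizes $W$. ∎

**Lemma 2 (Uniqueness from marginals).** *If $F$ is realizable and $F'$ has the same domain and the same marginals, then $F'=F$.*

*Proof.* Let $\Phi$ realize $F$. Equal marginals give
$$\sum_{q\in\Omega}\big(\Phi(q,F(q))-\Phi(q,F'(q))\big)=0.$$
Each term is nonnegative, and it is positive if $F'(q)\ne F(q)$. ∎

The next lemma supplies our main constructions. Take integer-valued functions $x_i$ on $[n_i]$ and $z$ on $[L]$, priorities $\omega:[L]\to[0,1)$, and a set $S\subseteq\{0,\dots,k\}$. Put $x(q)=\sum_ix_i(q_i)$.

Call a cell $q$ *kept* if $z(T(q))=x(q)$. A *rival* of a kept cell $q$ is an answer $c\ne T(q)$ such that

- $z(c)=x(q)$, and
- for each $i\in S$, there is a kept cell $q'$ with $q'_i=q_i$ and $T(q')=c$. We call $q'$ a *witness* for $i$.

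**Lemma 3 (Quadratic hashing).** *There is an additive score that solves every kept cell $q$ for which $\omega(T(q))>\omega(c)$ holds for all rivals $c$. For $i\notin S\cup\{0\}$, its matrix $U_i$ depends only on $x_i$ and $z$.*

*Proof.* Let $\delta_i(p,c)=1$ if $i\in S$ and no kept cell $q'$ has $q'_i=p$ and $T(q')=c$. Otherwise let $\delta_i(p,c)=0$. Set
$$U_i[p,c]=2x_i(p)z(c)-\delta_i(p,c)+\mathbf 1_{\{i=0\}}\big(\omega(c)-z(c)^2\big).$$
Then
$$\Phi(q,c)=x(q)^2-\big(z(c)-x(q)\big)^2-\sum_i\delta_i(q_i,c)+\omega(c).$$
Let $q$ be kept. If $c$ is $T(q)$ or a rival, then $\Phi(q,c)=x(q)^2+\omega(c)$. Every other answer loses at least 1 from the two middle terms, so its score is less than $x(q)^2$. ∎

### B.2 Proof for Theorem 1

**Step 1: The construction.** Fix an instance and an integer $t\ge1$. Apply Lemma 3 with $S=\{0,1\}$. Choose the values $x_0(a)$ and $x_1(j)$ uniformly in $[t]$, the values $z(c)$ uniformly in $[2t-1]$, and the priorities uniformly in $[0,1)$, all independently.

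Fix a cell $(a,j)$ and put $c_0=\pi_j(a)$. The cell is kept with probability $1/(2t-1)$. Condition on values of $x_0(a)$, $x_1(j)$ and $z(c_0)$ for which it is kept.

Let $c$ be a rival. Its witness for $i=0$ is a kept cell $(a,j')$ with $\pi_{j'}(a)=c$. Its witness for $i=1$ is the cell $(a',j)$ with $a'=\pi_j^{-1}(c)$. Since $c\ne c_0$, we have $j'\ne j$ and $a'\ne a$. Both witnesses are kept, so
$$z(c)=x_0(a)+x_1(j),\qquad x_1(j')=x_1(j),\qquad x_0(a')=x_0(a).$$
The index $j'$ determines $c$ and $a'$. The three left-hand sides are independent of each other and of the conditioning. Hence the number $Y$ of rivals satisfies
$$\mathbb EY\le\frac{C-1}{t^2(2t-1)}.$$

The rivals do not depend on the priorities. So $c_0$ has a higher priority than all its rivals with probability $\mathbb E[1/(1+Y)]\ge1/(1+\mathbb EY)$, by Jensen's inequality. Therefore
$$\Pr[(a,j)\text{ is solved}]\ge\frac1{2t-1+(C-1)/t^2}. \tag{3}$$

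Put $\sigma=C^{1/3}$ and let $t$ be an integer nearest to $\sigma$. Then
$$2t+\frac{\sigma^3}{t^2}-3\sigma=\frac{(t-\sigma)^2(2t+\sigma)}{t^2}\le\frac{3t+1/2}{4t^2}<1.$$
The right-hand side of (3) is thus at least $1/(3\sigma)$. Some outcome of the random choices solves at least this fraction of the cells. Lemma 1(ii) gives part (i).

**Step 2: Counting realizable tables.** Let $M=\lceil4NC^{2/3}\rceil$. By Lemma 1(i), a model with accuracy at least $4C^{-1/3}$ yields a realizable partial table on exactly $M$ cells that agrees with $T$. This is impossible if $M>NC$, so assume $M\le NC\le N^2$.

Such a table is injective on the cells of each relation. Suppose it has $m_j$ cells in relation $j$, so that $\sum_jm_j=M$. By Lemma 2, it is determined by three objects:

- its domain, for which there are $\prod_j\binom N{m_j}$ choices;
- its relation–answer marginal, for which there are $\prod_j\binom N{m_j}$ choices;
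- its subject–answer marginal, for which there are at most $(e(1+N^2/M))^M\le(2eN^2/M)^M$ choices.

**Step 3: The union bound.** A fixed table of this kind agrees with the random instance with probability $\prod_j1/(N)_{m_j}$. Since $\binom Nm^2/(N)_m\le N^m/(m!)^2$, the probability that some such table agrees is at most
$$\Big(\frac{2eN^3}M\Big)^M\sum_{m_0+\dots+m_{C-1}=M}\ \prod_j\frac1{(m_j!)^2}. \tag{4}$$
For every $\xi>0$, the sum in (4) is at most
$$\xi^{-2M}\Big(\sum_{m\ge0}\frac{\xi^{2m}}{(m!)^2}\Big)^C\le\xi^{-2M}e^{2\xi C}.$$
Taking $\xi=M/C$ bounds (4) by
$$\Big(\frac{2e^3N^3C^2}{M^3}\Big)^M\le\Big(\frac{e^3}{32}\Big)^M\le e^{-M/4}\le e^{-NC^{2/3}}.$$
This proves part (ii). ∎

### B.3 Proof for Theorem 2

**Step 1: Two relations.** Let $c_1\to c_2\to\dots\to c_\ell\to c_1$ be a cycle of $\pi_1\circ\pi_0^{-1}$, and put $a_i=\pi_0^{-1}(c_i)$. The subject $a_i$ has answers $c_i$ and $c_{i+1}$, with indices taken cyclically.

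Suppose $\ell\ge2$. Exchanging the two answers of every $a_i$ changes the table on these $2\ell$ cells but preserves its marginals. By Lemma 2, every additive score fails on at least one of these cells. Different cycles use different cells, so there are at least $\nu$ errors.

Conversely, put $U_1[0,\cdot]=0$. On each cycle, including the fixed points, set
$$U_1[1,c_i]=2i,\qquad U_0[a_i,c_i]=1,\qquad U_0[a_i,c_{i+1}]=0\ \text{ for } i<\ell.$$
Set all other entries of $U_0$ to $-2N$. Every cell $(a_i,0)$ is solved. The cell $(a_i,1)$ is solved for $i<\ell$, because $2i+2>2i+1$ and all other scores are nonpositive. It is also solved when $\ell=1$. So there are at most $\nu$ errors.

For a uniform permutation, $\mathbb E\nu=\sum_{\ell=2}^N1/\ell\le\ln N$. Together with Lemma 1, this proves (ii).

If two of the $\pi_j$ differ, the bound for that pair gives an error. If they are all equal, take $U_0[a,c]=\mathbf 1_{\{c=\pi_0(a)\}}$ and $U_1=0$. This proves (i).

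**Step 2: Three relations.** Let $C=3$, $N\ge30$, $r=\lfloor N/30\rfloor$ and $m=N-r$. We count realizable tables on $A\times[3]$, with $|A|=m$, that are injective in each relation and give each subject three distinct answers.

By Lemma 2, such a table is determined by $A$, the answer sets $Z_0,Z_1,Z_2$ of the three relations, and the bipartite graph of subject–answer pairs. There are $\binom Nm^4$ choices for the four sets.

The graph is simple. It has degree 3 on $A$ and degree $d_c=|\{j:c\in Z_j\}|$ at answer $c$. At least $N-3r$ answers have $d_c=3$. Each such graph arises from exactly $6^m\prod_cd_c!$ of the $(3m)!$ pairings of labeled half-edges. So there are at most $(3m)!/6^{m+N-3r}$ graphs.

Each table agrees with the random instance with probability $(N)_m^{-3}$. The expected number of agreeing tables is therefore at most
$$\binom Nr\frac{(3m)!}{(m!)^3}\,6^{-(2N-4r)}\le\binom Nr48^r\Big(\frac34\Big)^N\le\Big(\frac34\,(1440e)^{1/30}\Big)^N.$$
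Here we used $(3m)!/(m!)^3\le27^m$, and that $(48eN/r)^r$ increases in $r$ for $r\le N$. The bound tends to zero, because $\frac1{30}\ln(1440e)<0.276$ and $\ln\frac43>0.287$.

The expected number of subjects with a repeated answer is at most 3. So, with probability tending to one, no such table agrees with the instance and at most $\sqrt N$ subjects have a repeated answer. Every additive score then makes an error on more than $N/30-\sqrt N$ subjects. Its accuracy is at most $1-\frac1{90}+o(1)<0.99$.

**Step 3: More relations.** For fixed $C>3$, the conclusion of Step 2 holds for all $\binom C3$ triples of relations with probability tending to one. The overall accuracy is the average of the accuracies on these triples. This proves (iii). ∎

### B.4 Proof for Theorem 3

**Step 1: Lower bound.** Apply Lemma 3 with $S=\{0\}$ and $x_0=0$. Choose $x_1(j)$ and $z(c)$ uniformly in $[t]$ and the priorities uniformly in $[0,1)$, independently of each other and of $\pi$.

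A cell $(a,j)$ is kept with probability $1/t$. A rival has the form $c=\pi_{j'}(a)\ne\pi_j(a)$ with $z(c)=x_1(j')=x_1(j)$. Given that the cell is kept, the expected number of rivals is at most $(C-1)/t^2$. As in (3), the cell is solved with probability at least $1/(t+(C-1)/t)$.

Let $t$ be an integer nearest to $\sqrt C$. Then $t+C/t-2\sqrt C=(t-\sqrt C)^2/t\le1/t$, so this probability is at least $1/(2\sqrt C)$. The matrix $V=U_1$ is independent of $\pi$. By Lemma 1(ii), some fixed value of it satisfies $\mathbb E_\pi\mathrm{acc}_V(\pi)\ge1/(2\sqrt C)$.

**Step 2: Upper bound.** Fix $V$ and a set $J$ of $m$ relations. Call a sequence $(c_j)_{j\in J}$ *attainable* if there is $u\in\mathbb R^N$ such that, for each $j\in J$, the answer $c_j$ uniquely maximizes $u[c]+V[j,c]$.

Suppose $(c_j)$ is attainable and $(c'_j)$ is a different sequence with the same multiset of entries. Sum the defining inequalities over $J$. The terms in $u$ cancel, which leaves
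$$\sum_{j\in J}V[j,c_j]>\sum_{j\in J}V[j,c'_j].$$
So two such sequences cannot both be attainable. There are therefore at most $(e(1+N/m))^m$ attainable sequences.

Fix a subject $a$. Let $Y_a$ be the largest number of its cells that can be solved by choosing the row $U[a,\cdot]$ in (2). Its answers are independent and uniform. For $m\le C\le N$, it follows that
$$\Pr[Y_a\ge m]\le\binom Cm\Big(\frac{e(1+N/m)}N\Big)^m\le\Big(\frac{2e^2C}{m^2}\Big)^m.$$
This is at most $2^{-m}$ when $m>6\sqrt C$. Hence $\mathbb EY_a\le6\sqrt C+1\le7\sqrt C$. Summing over the subjects and dividing by $NC$ completes the proof. ∎

### B.5 Proof for Theorem 4

**Step 1: An accurate solution.** Apply Lemma 3 with $S=\emptyset$, $x_0(a)=a$, $x_1(j)=j$, $z(c)=c$ and $\omega=0$. A cell is kept exactly when $a+j<N$. There are no rivals because $z$ is injective. Only $\sum_{j<C}j=C(C-1)/2$ cells are not kept, so Lemma 1(ii) gives (i).

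**Step 2: Symmetry of the minimizers.** We use the following identity (Recht et al., 2010). If the inner dimension is at least the rank of $W$, then
$$\|W\|_*=\min_{EW_{\rm proj}=W}\tfrac12\big(\|E\|_F^2+\|W_{\rm proj}\|_F^2\big).$$
At full width, the matrix $W$ of a global minimizer therefore minimizes the convex function
$$G(W)=\sum_{(X,y)\in\mathcal D}-\ln\operatorname{softmax}(f_W(X))_y+\lambda\|W\|_*.$$

Define $W'[x,y]=W[\tau x,\tau y]$. Since $\mathcal D$ is $\tau$-invariant, $G(W')=G(W)$. Thus $G$ is constant on the segment from $W$ to $W'$, and each of its convex summands is affine there.

Along this segment, the second derivative of the loss of $(X,y)$ is the variance of $f_{W'}(X)-f_W(X)$ under a softmax distribution. That distribution has full support. Hence $f_{W'}(X)-f_W(X)$ is a constant vector for every training input $X$.

**Step 3: All relations give the same ranking.** Fix $j,j'$ and a subject $a$, and put
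$$\Delta=W[r_{1,j},\cdot]-W[r_{1,j'},\cdot]=f_W(a,r_{1,j})-f_W(a,r_{1,j'}).$$
The corresponding vector for $W'$ is $\Delta\circ\tau$. By Step 2, $\Delta\circ\tau-\Delta$ is constant. Its entries sum to zero, so it vanishes. Since $\tau$ acts transitively on the answers, $\Delta$ is constant on them.

By (2), the $C$ queries of a subject then rank the answers in the same way. Their correct answers are distinct, so at most one of them is answered. This proves (ii).

**Step 4: The nuclear-norm program.** The program is feasible by Step 1. Its minimum is attained because the feasible set is closed and the objective is a norm. Both are convex and $\tau$-invariant, so the average of the $N$ shifts of an optimal solution is optimal. The relation rows of this average are constant on the answers. The last paragraph of Step 3 now gives (iii). ∎

### B.6 Proof for Theorem 5

Put $s=k+1$, and write $n_B=\prod_{i\in B}n_i$. We first note that
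$$L/P\le\rho\le1,\qquad \prod_{i\in S}\frac{\eta_i}\rho\le\rho L\quad\text{for every }S, \tag{5}$$
with equality in the last bound when $S$ is a maximizer. The last bound restates the definition of $\rho$. The full set $S$ gives $\rho^{s+1}\ge(L/P)^{s-1}$, so $\rho\ge L/P$. Every nonempty $S$ satisfies $L^{-1}\prod_{i\in S}\eta_i\le(L/P)^{|S|-1}\le1$, and the empty set gives $1/L$. So $\rho\le1$.

**Step 1: Upper bound.** Let $M^*$ be the largest number of cells solved by one additive score. By Lemma 2, the number of realizable tables on $M$ cells is at most
$$\binom PM\prod_{i=0}^k\big(e(1+n_iL/M)\big)^M.$$
Each agrees with $T$ with probability $L^{-M}$.

Let $\kappa=2^se^{s+2}$ and $M\ge\kappa\rho P$. Then $n_iL/M\le\eta_i/\rho$. Expanding the product and using (5) gives $\prod_i(1+\eta_i/\rho)\le2^s\rho L$. Therefore
$$\Pr[M^*\ge M]\le\Big(\frac{e^{s+1}}{\kappa\rho L}\,2^s\rho L\Big)^M=e^{-M}.$$
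Since $\rho P\ge1$, we obtain $\mathbb EM^*\le\kappa\rho P+1\le(\kappa+1)\rho P$. Lemma 1(i) gives the upper bound.

**Step 2: The hash functions.** Let $S$ be a maximizer in the definition of $\rho$. Put $\Lambda=(2s)^s$ and $t=\lceil\Lambda/\rho\rceil\le2\Lambda/\rho$. Apply Lemma 3 with this $S$ and $\omega=0$. Choose the $x_i(p)$ uniformly in $[t]$ and the $z(c)$ uniformly in $[st]$, independently of each other and of $T$.

Fix a cell $q$. For nonempty $B\subseteq S$, let $D_B$ count the cells $q'\ne q$ that agree with $q$ on $B$ and satisfy $x(q')=x(q)$. Two distinct cells have equal hash sums with probability at most $1/t$. Hence $\mathbb ED_B\le P/(tn_B)$.

By Markov's inequality and a union bound, with probability at least $1/2$ we have
$$D_B\le\frac{2^{s+1}P}{tn_B}\le\frac{\rho P}{n_B}\qquad\text{for all nonempty }B\subseteq S.$$
The second inequality uses $\Lambda\ge2^{s+1}$. Fix functions $x_i$ with this property. Since $\rho P/L\ge1$ by (5),
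$$\frac{D_B}L\le\frac{\rho P/L}{n_B}\le\prod_{i\in B}\frac{\rho P}{Ln_i}=\prod_{i\in B}\frac\rho{\eta_i}. \tag{6}$$

**Step 3: Counting rivals.** Given the $x_i$, the cell $q$ is kept with probability $1/(st)$. Condition on $T(q)=c_0$ and $z(c_0)=x(q)$. All other values of $T$ and $z$ remain independent and uniform.

Let $c$ be a rival, and choose a witness for each $i\in S$. Each witness $q'$ satisfies $q'\ne q$ and $x(q')=z(c)=x(q)$. Group together the indices that have the same witness. This partitions $S$ into blocks with distinct witnesses. The witness of block $B$ is one of $D_B$ cells, and it must have answer $c$.

There are at most $s^s$ partitions. By (6) and the equality case of (5), a given $c\ne c_0$ is a rival with probability at most
$$\frac1{st}\sum_{\text{partitions of }S}\ \prod_B\frac{D_B}L\le\frac{s^s}{st}\prod_{i\in S}\frac\rho{\eta_i}=\frac{s^{s-1}}{t\rho L}.$$
This includes the case $S=\emptyset$, where the product is empty and $\rho L=1$.

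The expected number of rivals is thus at most $s^{s-1}/\Lambda\le1/2$. By Lemma 3,
$$\Pr[q\text{ is solved}]\ge\frac12\cdot\frac1{st}\cdot\frac12\ge\frac\rho{8s\Lambda}.$$
Averaging over $q$ and applying Lemma 1(ii) gives the lower bound. ∎

For the multi-hop example in Section 5, we have $\eta_0/L=C^{-k}$, $1/L\le C^{-k/2}$, and $\eta_i=C^{1-k}\le C^{-k/2}$ for $i\ge1$. Every term in the definition of $\rho$ is therefore at most $C^{-k/2}$, and $S=\{0\}$ attains this value.

### B.7 Proofs for Propositions 1 and 2

*Proof of Proposition 1.* Write $\Phi(a,j,c)=U[a,c]+V[j,c]$ as in (2). Restrict the softmax denominator to the $C$ distinct answers of $a$, and apply the AM–GM inequality. The loss on $(a,j)$ is then at least
$$\ln C+\frac1C\sum_{i\in[C]}\Phi(a,j,\pi_i(a))-\Phi(a,j,\pi_j(a)).$$
Sum over $a$ and $j$. The terms in $U$ cancel for each fixed $a$. The terms in $V$ cancel for each fixed $j$, because every $\pi_i$ is a permutation. The mean loss is thus at least $\ln C$. ∎

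*Proof of Proposition 2.* In (1), set all $v_h$ and $o_h$, including $o_0$, to zero. Let the first head be uniform. For the second head take $\alpha_2=\gamma_2=1$ and $\beta_2(j)=j+1$. Its weight on the subject is $w_j=1/(j+3)$.

For each answer $c$ of subject $a$, let $i$ be the least index with $\pi_i(a)=c$. Set $u_1(a)_c=-3w_i^2$ and $u_2(a)_c=2w_i$. Set all other entries to zero. On the query $(a,r_{1,j},r_2)$, this answer has logit
$$2w_iw_j-w_i^2=w_j^2-(w_i-w_j)^2,$$
and every token that is not an answer of $a$ has logit zero. The $w_i$ are distinct and positive. So the query is answered whenever $j$ is the least index for $\pi_j(a)$.

On the random instance, this condition fails with probability at most $j/N$. Averaging over $j\in[C]$ gives the claim. ∎
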